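# ALMOST-LINEAR TIME FOR BLOCK DIAGONALLY DOMINANT AFFINE VARIATIONAL INEQUALITIES OVER PRODUCTS OF LOW-DIMENSIONAL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study affine variational inequalities whose matrix, not necessarily symmetric, is block diagonally dominant by rows and by columns. The feasible set is a Cartesian product of compact convex sets in $\Re^d$, each given by a self-concordant barrier and its analytic center. Products of simplices, ellipsoids and boxes are examples. When $d$ and the barrier parameter are $m^{o(1)}$, where $m$ counts the diagonal and the nonzero off-diagonal blocks, we reach relative gap $\epsilon$ with high probability in $m^{1+o(1)}\log(1/\epsilon)$ exact arithmetic operations. The bound contains no condition number and no error-bound constant. For a monotone matrix that is only comparable to a given dominant one, the cost grows essentially linearly with the comparison factor. The method is a corrected matrix splitting with many levels, each updated at its own frequency along an interior path.

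**Key words.** Monotone variational inequalities, matrix splitting, block diagonal dominance, self-concordant barrier, almost-linear time.

**AMS subject classifications.** 90C33, 90C51, 65F08, 68Q25

## 1. Introduction.

The problem treated here is to find $x^*\in X$ such that

$$F(x^*)^T(x-x^*)\ge 0\quad\forall x\in X,\qquad F(x)=Mx+q,\qquad X=X_1\times\cdots\times X_n. \tag{1}$$

The matrix $M$ is positive semidefinite but possibly asymmetric. Each $X_v\subset\Re^d$ is compact and convex. We are given its affine hull, a $\nu$-self-concordant barrier $b_v$ on its relative interior ($\nu\ge1$), and the minimizer $x_v^0$ of $b_v$. For simplices, ellipsoids and boxes these data are explicit and $\nu\le 2d$.

Solodov and Tseng [21] single out (1), with $M$ sparse and asymmetric and the $X_v$ simplices and ellipsoids, as a problem for which projection-type methods are practical. An iteration of their methods, or of the extragradient method [10], takes time proportional to the size of the data. The number of iterations is the difficulty. Their linear rate needs an error bound, which they obtain for polyhedral $X$, and the rate depends on the constant in that bound. To speed up convergence they allow a splitting matrix $B$, which should resemble $M$ while keeping the subproblem over $X$ easy [21, Algorithm 2.2]. We ask when these two demands can be met so well that solving (1) costs little more than reading it.

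Call a matrix $A$ with $d\times d$ blocks $A_{uv}$ *dominant* if we are given numbers $w_{uv}\ge\|A_{uv}\|$, $u\ne v$, such that

$$\tfrac12(A_{uu}+A_{uu}^T)\succeq \max\Big\{\sum_{v\ne u}w_{uv},\ \sum_{v\ne u}w_{vu}\Big\}I\quad\forall u. \tag{2}$$

This is a monotone version of the block dominance of [8]. Equality is allowed, the entries may have any signs, and the diagonal blocks may have arbitrarily large skew parts. Examples are conservative upwind discretizations of several species carried by one incompressible flow, connection Laplacians, and local monotone affine games coupled through a balanced network.

Fast algorithms are known for special cases. Without constraints, nearly- or almost-linear time is possible for scalar dominant matrices, both symmetric [23] and asymmetric [4], and for symmetric dominant matrices with blocks of fixed size [11]. With constraints, the closest result is that of Chen, Peng and Wang [3], who solve (1) in nearly-linear time when $d=1$, $X$ is an orthant and $M$ is a symmetric graph Laplacian; see also [2]. They eliminate variables and then compress the resulting convex functions of one variable into a few pieces. That compression is specific to one dimension.

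For general factors $X_v$, first-order methods depend polynomially on a condition number or on $1/\epsilon$, even after acceleration [13]. Interior-point methods solve on the order of $\sqrt{n\nu}$ linear systems per digit [19]; see [15] for recent work on complementarity problems. With a nearly-linear solver this gives about $m\sqrt n$ operations. We know of no earlier almost-linear bound for products of balls or general polytopes, even when $M$ is symmetric and $d=3$.

We prove such a bound without assuming symmetry. Accuracy is measured by

$$\operatorname{gap}(x)=\max_{y\in X}F(x)^T(x-y),\qquad \Omega=\operatorname{gap}(x^0)+\max_{x,y\in X}(x-y)^TM(x-y). \tag{3}$$

For $x\in X$ the gap bounds the squared norm of the projection residual used in [21]. Let $M$ be dominant, and let $m$ be $n$ plus the number of nonzero $w_{uv}$. For any integer $1\le p\le\log m$, our method finds with high probability an $x\in X$ with $\operatorname{gap}(x)\le\epsilon\Omega$ in

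$$m^{1+1/p}\,(d\log m)^{O(p)}\sqrt\nu\,\log(\nu/\epsilon)$$

operations. For $d,\nu=m^{o(1)}$ and a suitable $p$, this is $m^{1+o(1)}\log(1/\epsilon)$.

The result extends to any $M$ for which we are given a dominant $A$, with symmetric part $H_A$, and a $\beta\ge1$ such that

$$|y^T(M-A)x|\le 2\|y\|_{H_A}\|x\|_{H_A},\qquad \|x\|_{H_A}^2\le\beta\,x^TMx\qquad\forall x,y. \tag{4}$$

The cost is then multiplied by $\beta$, up to logarithms. For positive definite $M$, the choice $A=\|M\|I$ makes $\beta$ the ratio of the Lipschitz and strong monotonicity constants. Thus the usual condition number is replaced by a condition number relative to a dominant matrix.

The method rests on a splitting $B-\sum_jE_j$ of an extension of $M$, in which $B$ has the sparsity pattern of a forest. The remainders $E_j$ become larger with $j$ but involve fewer variables. As in [21], a crude splitting is made convergent by a correction built from the remainder. Here each remainder has its own correction, recomputed at a frequency proportional to its magnitude. We apply the splitting to the increments of an interior path, where the sets $X_v$ appear only through block diagonal Hessians. No Newton system in $M$ is solved, and only the sum of the residuals over many steps is kept small.

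In §2 we give the method for any matrix with such a splitting and bound its cost (Theorem 2.5). In §3 we construct the splitting for dominant matrices and prove the main result (Theorem 3.6). Concluding remarks are in §4.

Several ingredients come from earlier work. The correction has the reflected form of Malitsky and Tam [17], and the use of several clocks recalls multirate integration [9]. Lazy Hessian updates with blockwise centering are used in [5, 14], implicit iterates on an elimination tree in [6], and a long sequence of very cheap interior steps in [2]. Rooted forest approximations come from [16, 3], and our rule for cutting tree paths follows [2]. Adding a symmetric part to tolerate a crude directed approximation is an idea of [12]. Expanders and the contraction of heavy edges are used for sparsification in [22], and Lemma 3.4 is related to the synchronization results of [1].

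Our notation is as follows. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_N=(x^TNx)^{1/2}$ for symmetric positive semidefinite $N$. Logarithms are to base 2, and sizes inside logarithms are taken to be at least 4. An operation is an exact arithmetic operation, comparison, square root, extraction of a binary exponent, or random draw. An evaluation of $\nabla b_v$ and $\nabla^2b_v$ counts as $d^{O(1)}$ operations. All implied constants are absolute.

## 2. Algorithms for M with a Multilevel Splitting.

In this section $M$ is any positive semidefinite matrix, and blocks may have any size up to $d$.

**DEFINITION 2.1.** *A multilevel splitting of $M$ appends auxiliary blocks to the $n$ original ones, making $\hat n$ in all, and provides matrices satisfying*

$$\hat M:=\begin{bmatrix}M&0\\0&0\end{bmatrix}+\Delta=B-\sum_{j=1}^lE_j,\qquad E_j=N_j+K_j. \tag{5}$$

*With $H=\frac12(\hat M+\hat M^T)$ and numbers $\kappa_j,m_j\ge1$, the following must hold.*

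*(a) $\Delta$ is symmetric positive semidefinite, and each vector $x$ on the original blocks has exactly one extension $\hat x$ with $\Delta\hat x=0$.*

*(b) The nonzero off-diagonal blocks of $B$ lie on the edges of a forest.*

*(c) $N_j$ is symmetric, $0\preceq N_j\preceq\kappa_jH$, and $|y^TK_jx|\le\frac12\|y\|_{N_j}\|x\|_{N_j}$ for all $x,y$.*

*(d) $N_j$ and $K_j$ involve at most $m_j$ blocks and can be applied in $O(m_jd^2)$ operations.*

*The cost of the splitting is $\mathcal C=\hat n+l\sum_j\kappa_jm_j$.*

We use one closure property. Let $Y$ be block diagonal, with possibly rectangular blocks of size at most $d$, and let $\Lambda$ be block diagonal and positive semidefinite. Then

$$\text{a splitting of }M\text{ gives a splitting of }Y^TMY+\Lambda\text{ with the same cost.} \tag{6}$$

To see this, apply the congruence $\operatorname{diag}(Y,I)$ to every matrix in (5) and add $\Lambda$ to $\hat M$ and $B$. By parametrizing the affine hull of each $X_v$, we may therefore assume that $X_v$ has nonempty interior and that $x^0=0$. This does not change (3).

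Let $C_v(x)$ be the lower triangular Cholesky factor of $\nabla^2b_v(x)$. We need the following standard facts [18, §§4.1–4.2], stated without the index $v$. If $x$ is interior and $\sigma=\|C(x)^T(y-x)\|<1$, then $y$ is interior and

$$\text{the singular values of }C(x)^{-1}C(y)\text{ lie in }[1-\sigma,(1-\sigma)^{-1}], \tag{7}$$

$$\big\|C(x)^{-1}\big(\nabla b(y)-\nabla b(x)-\nabla^2b(x)(y-x)\big)\big\|\le\frac{\sigma^2}{1-\sigma}. \tag{8}$$

Moreover $\|C(x)^{-1}\nabla b(x)\|\le\sqrt\nu$, and

$$\|C(x)^{-1}(a-\nabla b(x))\|\le\tfrac13\quad\Longrightarrow\quad a^T(y-x)\le2\nu\ \text{ for all feasible }y. \tag{9}$$

The iterates are pairs $(z,a)$ on all $\hat n$ blocks. On an original block, $z_v$ is interior to $X_v$. On auxiliary blocks, $z$ is free and $a$ and $q$ are zero. For $\mu>0$ put

$$\omega_v=C_v(z_v)^{-1}\big(a_v/\mu-\nabla b_v(z_v)\big),\qquad \rho=\hat Mz+q+a,\qquad \|\rho\|_*=\sup_{\|y\|_H\le1}\rho^Ty.$$

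The pair is *$\gamma$-centered at $\mu$* if $\|\omega_v\|\le\gamma$ for every original block and $\|\rho\|_*^2\le n\gamma^2\mu$.

Let $\tau$ be the least power of two with $\tau\ge20n$ and $\tau\ge100l\kappa_j$ for all $j$. Let $\tau_j$ be the largest power of two not exceeding $\tau/(100l\kappa_j)$, so that

$$\sum_j\kappa_j\tau_j\le\tau/100. \tag{10}$$

Put $\lambda=1+\log\tau$ and $\eta=1/(26\lambda\sqrt d)$.

The first algorithm recenters a pair at fixed $\mu$. We state it for $\mu=1$. The general case reduces to this one on dividing $q$, $a$ and the matrices in (5) by $\mu$.

For each original block, the steps are divided into *epochs*. To open an epoch for $v$ is to record $\bar z_v=z_v$ and $\bar\omega_v=\omega_v$ and to set $R_v=C_v(z_v)$. The block diagonal matrix $R$ and the vector $c$ below are zero on auxiliary blocks. For each level $j$, the steps are also divided into consecutive *periods* of length $\tau_j$.

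**ALGORITHM 2.1.** *Given $(z,a)$, let $\rho^0,\omega^0$ be the initial values of $\rho,\omega$, and open an epoch for each original block. For $t=1,\dots,\tau$, do the following.*

*1. Set $c_v=\omega_v^0/\tau+\sum e/s$, where the sum is over the defects $(e,s)$ of block $v$ that are due at step $t$. For each $j$, if $t$ lies in the $i$th period of level $j$, set*

$$g_j=N_jy_{j,i-1}+K_j(2y_{j,i-1}-y_{j,i-2}), \tag{11}$$

*where $y_{j,i}$ is the mean of $\zeta$ over the $i$th period and $y_{j,0}=y_{j,-1}=0$.*

*2. Define $\zeta$ and update the pair by*

$$(B+RR^T)\zeta=Rc-\rho^0/\tau+\sum_jg_j,\qquad z:=z+\zeta,\qquad a:=a+R(R^T\zeta-c). \tag{12}$$

*3. Close each epoch in which the sum of $\|R_v^T\zeta_v\|^2$ now exceeds $\eta^2/\tau$. Other epochs may be closed too, and all are closed when $t=\tau$. On closing an epoch of $s$ steps, compute*

$$e=\omega_v-\Big(\bar\omega_v-\sum_{\rm epoch}c_v\Big), \tag{13}$$

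*declare the defect $(e,s)$ due at steps $t+1,\dots,t+s$, and open a new epoch for $v$.*

By (c), each $E_j$ is positive semidefinite. Hence the symmetric part of $B+RR^T$ is at least $H+RR^T$, which is positive definite by (a), and (12) has a unique solution.

The defect is the centering error caused by freezing the Hessian. It is removed over as many steps as it took to arise, so a block that moves quickly is corrected quickly.

The first lemma concerns only (11) and (12). It holds however $R$ and $c$ vary from step to step, provided $R$ is nonsingular on the original blocks. Define

$$\Theta_t=\sum_{\text{steps}\le t}\|R^T\zeta\|^2,\qquad \Psi_t=\frac{\|\rho^0\|_*^2}{2\tau}+\sum_{\text{steps}\le t}\|c\|^2.$$

**LEMMA 2.2.** *We have $\Theta_t\le\Psi_t$ for all $t\le\tau$. The final residual satisfies $\|\rho\|_*^2\le\tau\Psi_\tau/20$.*

*Proof.* By (5) and (12),

$$\hat M\zeta+R(R^T\zeta-c)=-\rho^0/\tau-\sum_j(E_j\zeta-g_j). \tag{14}$$

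Take the inner product with $\zeta$. Since $c^TR^T\zeta\le\frac12\|c\|^2+\frac12\|R^T\zeta\|^2$ and $|\zeta^T\rho^0|/\tau\le\|\zeta\|_H^2+\|\rho^0\|_*^2/(4\tau^2)$, we get

$$\|R^T\zeta\|^2+2\sum_j\zeta^T(E_j\zeta-g_j)\le\|c\|^2+\frac{\|\rho^0\|_*^2}{2\tau^2}. \tag{15}$$

Fix a level $j$ and suppress its index on matrices and vectors. Put $\delta_i=y_i-y_{i-1}$ and

$$V_i=\tfrac12\|y_i\|_N^2+y_i^TK\delta_i+\tfrac14\|\delta_i\|_N^2.$$

Then $V_0=0$, and (c) gives

$$10V_i-\big(\|y_i\|_N+\tfrac12\|\delta_i\|_N\big)^2\ge\big(2\|y_i\|_N-\tfrac32\|\delta_i\|_N\big)^2\ge0. \tag{16}$$

During period $i$ the vector $g$ is constant, and

$$Ey_i-g=N\delta_i+K(\delta_i-\delta_{i-1}). \tag{17}$$

The form $\zeta^TE\zeta$ is convex. Therefore the mean of $\zeta^T(E\zeta-g)$ over the period is at least

$$\begin{aligned}y_i^T(Ey_i-g)&=\tfrac12\|y_i\|_N^2-\tfrac12\|y_{i-1}\|_N^2+\tfrac12\|\delta_i\|_N^2+y_i^TK\delta_i-y_{i-1}^TK\delta_{i-1}-\delta_i^TK\delta_{i-1}\\&\ge V_i-V_{i-1},\end{aligned}$$

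where we used $\delta_i^TK\delta_{i-1}\le\frac14\|\delta_i\|_N^2+\frac14\|\delta_{i-1}\|_N^2$.

Let $V^j,y^j,\delta^j$ be the values for the last period of level $j$. Each $\tau_j$ divides $\tau$, so summing (15) gives

$$\Theta_\tau+2\sum_j\tau_jV^j\le\Psi_\tau. \tag{18}$$

As $V^j\ge0$, this proves the first claim for $t=\tau$. For $t<\tau$, apply (18) to the run that agrees with the given one through step $t$ and afterwards keeps $R$ fixed and $c=0$.

The left side of (14) is the change in $\rho$ during one step. Summing (14) and using (17), we find that the final residual is

$$\rho=-\sum_j\tau_j(N_jy^j+K_j\delta^j).$$

By (c) and (16), $\|\rho\|_*\le\sum_j\tau_j(10\kappa_jV^j)^{1/2}$. The Cauchy–Schwarz inequality, (10) and (18) now give

$$\|\rho\|_*^2\le10\Big(\sum_j\kappa_j\tau_j\Big)\Big(\sum_j\tau_jV^j\Big)\le\tau\Psi_\tau/20.\qquad\Box$$

**LEMMA 2.3.** *Started from a $2\eta$-centered pair, Algorithm 2.1 is well defined and ends with an $\eta$-centered pair. Moreover $\Theta_\tau\le20n\eta^2/\tau$.*

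*Proof.* We first count defects. A defect $(e,s)$ created at step $t'\le t$ is not yet fully removed after step $t$ exactly when its age $t+1-t'$ is at most $s$. Every earlier defect of the same block is at least $s$ steps older, and so has at least twice that age. Ages lie between 1 and $\tau$. Hence each block has at most $\lambda$ outstanding defects at any time.

We show by induction on $t$ that every epoch, on closing, satisfies

$$\sigma:=\|R_v^T(z_v-\bar z_v)\|\le2\eta,\qquad\|e\|\le\sigma/(2\lambda). \tag{19}$$

Assume this for the epochs closed before step $t$. For such an epoch, $\sigma^2\le s\sum_{\rm epoch}\|R_v^T\zeta_v\|^2$. At each step,

$$\|c_v\|^2\le2\|\omega_v^0\|^2/\tau^2+2\lambda\sum_{\rm due}\|e\|^2/s^2.$$

Each defect is due for $s$ steps. Using $\|\omega_v^0\|\le2\eta$ and $\|\rho^0\|_*^2\le4n\eta^2$, we obtain $\Psi_t\le10n\eta^2/\tau+\Theta_t/(2\lambda)$. Lemma 2.2 then yields

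$$\Theta_t\le\Psi_t\le20n\eta^2/\tau\le\eta^2. \tag{20}$$

Consider an epoch closed at step $t$. By the closing rule, its steps before $t$ move $R_v^Tz_v$ by at most $(\tau\cdot\eta^2/\tau)^{1/2}=\eta$. By (20), step $t$ moves it by at most $\eta$. Thus $\sigma\le2\eta$, and $z_v$ is interior.

Put $\omega^-=\bar\omega_v-\sum_{\rm epoch}c_v$. By (13), $\omega^-$ is $(1-t/\tau)\omega_v^0$ plus the unremoved fractions of the earlier defects. Each of these has norm at most $\eta/\lambda$, so $\|\omega^-\|\le3\eta$. With $Z=R_v^{-1}C_v(z_v)$, the update of $a$ gives

$$\omega_v=Z^{-1}\omega^--Z^{-1}R_v^{-1}\big(\nabla b_v(z_v)-\nabla b_v(\bar z_v)-\nabla^2b_v(\bar z_v)(z_v-\bar z_v)\big).$$

The matrix $Z$ is lower triangular with positive diagonal. Hence each entry of $Z^{-1}-I$ is at most, in absolute value, the corresponding entry of $Z^{-1}-Z^T$. By (7) and $\sigma\le1/13$, the latter matrix has spectral norm at most $3\sigma$. Comparing Frobenius norms gives $\|Z^{-1}-I\|\le3\sqrt d\,\sigma$. With (7) and (8),

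$$\|e\|=\|\omega_v-\omega^-\|\le9\sqrt d\,\eta\sigma+\frac{\sigma^2}{(1-\sigma)^2}\le13\sqrt d\,\eta\sigma=\frac{\sigma}{2\lambda}.$$

This completes the induction.

At $t=\tau$, the vector $\omega_v$ is a sum of fractions of at most $\lambda$ defects, so $\|\omega_v\|\le\eta$. Lemma 2.2 and (20) give $\|\rho\|_*^2\le n\eta^2$. $\Box$

There are at least $20n$ steps and each changes every block, so the steps must be carried out implicitly.

**LEMMA 2.4.** *Started from a $2\eta$-centered pair, Algorithm 2.1 can be executed in $\mathcal C(d\log\mathcal C)^{O(1)}$ operations.*

*Proof.* Recursively remove a centroid from each tree of the forest in (b). This arranges the blocks in a rooted forest of logarithmic height, in which any two blocks coupled by $B$ are ancestor and descendant. Inserting empty blocks turns it into one binary tree with $O(\hat n)$ nodes and at most $h=O(\log^2\hat n)$ nodes on any path from the root.

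Write (12) as $A\zeta=f$. For a node $v$, let $D(v)$ be its subtree, and let $\xi_v$ list the number 1 and the values of $\zeta$ at the proper ancestors of $v$. The rows indexed by $D(v)$ involve only $\zeta_{D(v)}$ and $\xi_v$. Principal submatrices of $A$ are positive definite, so these rows determine $\zeta_{D(v)}$ as a linear function of $\xi_v$. Store at $v$ the matrices that express the following in terms of $\xi_v$:

- the block $\zeta_v$;
- the sums $\sum_{u\in D(v)}A_{ou}\zeta_u$, for the proper ancestors $o$;
- the quadratic form $\xi_v^TQ_v\xi_v=\sum_{u\in D(v)}\|R_u^T\zeta_u\|^2$.

These matrices have order $O(hd)$. They depend on $R$ and $f$ only through the blocks in $D(v)$, and one block elimination computes them from those of the children.

Steps are passed down the tree lazily. Node $v$ stores $\Sigma_v=\sum\xi_v\xi_v^T$, summed over the steps waiting at $v$. Because $\xi_v$ contains the entry 1, this matrix determines the sums of $\zeta_v$, of $\|R_v^T\zeta_v\|^2$, and of $\xi_u\xi_u^T$ for each child $u$. To *flush* $v$, add these sums to $z_v$, to a counter at $v$, and to $\Sigma_u$, and then set $\Sigma_v=0$.

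To read $z_v$ or change $R_v$ or $f_v$, flush the path from the root down to $v$, make the change, and recompute the stored matrices upward. Call this an *access*. The data in a subtree never change while a step waits at its top node, so all sums are exact. A flush or an access costs $(hd)^{O(1)}$ operations.

To perform a step, add 1 to $\Sigma$ at the root. Put $\theta=\eta^2/(\tau(h+1))$, and flush nodes with $\operatorname{tr}(Q_v\Sigma_v)>\theta$ until none is left. Then close the epoch of each block whose counter exceeds $\theta$, and reset that counter. Only nodes whose values have changed need to be examined.

For a block $v$ not selected, the sum of $\|R_v^T\zeta_v\|^2$ over its epoch is at most its counter plus the traces along its path. This is at most $(h+1)\theta=\eta^2/\tau$, so the closing rule is obeyed.

Each flush triggered by the threshold moves more than $\theta$ of the total $\Theta_\tau$ one level down or into a counter. By Lemma 2.3 there are at most $h\Theta_\tau/\theta=O(nh^2)$ such flushes and $O(nh)$ epochs.

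The vector $c_v$ changes only when a defect is created or expires. The vector $a_v$ is needed only at the end of an epoch, where (12) gives it from $z_v-\bar z_v$ and $\sum c_v$. Thus each epoch needs $O(1)$ accesses. Level $j$ has $\tau/\tau_j\le200l\kappa_j$ periods. Each needs $O(m_j)$ accesses, because $\tau_jy_{j,i}$ is the change in $z$ over the period. Finally, $\tau=O(\mathcal C)$, and $\rho^0$ can be computed from (5). Adding these costs proves the lemma. $\Box$

The complete method reduces $\mu$ between recenterings.

**ALGORITHM 2.2.** *Choose $\epsilon\in(0,1/2]$. If $q=0$, return $0$. Otherwise set $z=0$, $a=-q$ and $\mu=\mu_0:=\eta^{-1}\max_v\|C_v(0)^{-1}q_v\|$. While $\mu>\eta\mu_0\epsilon^2/(4n\nu)$, divide $\mu$ by $1+\eta/(2\sqrt\nu)$ and apply Algorithm 2.1. Return the original blocks $x$ of $z$.*

**THEOREM 2.5.** *Assume that $X$ is as in §1 and that a multilevel splitting of $M$ with cost $\mathcal C$ is given. Then Algorithm 2.2 deterministically returns an $x\in X$ with $\operatorname{gap}(x)\le\epsilon\Omega$ in*

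$$\mathcal C\,(d\log\mathcal C)^{O(1)}\sqrt\nu\,\log(\nu/\epsilon)$$

*operations.*

*Proof.* The initial pair has $\rho=0$ and is $\eta$-centered at $\mu_0$. Put $\gamma=\eta/(2\sqrt\nu)$. Dividing $\mu$ by $1+\gamma$ changes $\omega_v$ to $(1+\gamma)\omega_v+\gamma C_v^{-1}\nabla b_v$, whose norm is at most $2\eta$. The pair is thus $2\eta$-centered at the new $\mu$, and Lemma 2.3 makes it $\eta$-centered again. There are $O(\gamma^{-1}\log(n\nu/(\eta\epsilon)))$ iterations, so Lemma 2.4 gives the operation count.

Let $y\in X$, and let $\hat h$ be the extension of $x-y$ in (a). Then $\|\hat h\|_H^2\le\Omega$ and $\hat h^T\rho=(x-y)^T(F(x)+a)$, where $a$ is restricted to the original blocks. By (9),

$$F(x)^T(x-y)=\hat h^T\rho+a^T(y-x)\le\sqrt{n\mu\Omega}+2n\nu\mu.$$

Since $X_v$ contains $\{y_v:\|C_v(0)^Ty_v\|\le1\}$, we have $\eta\mu_0\le\operatorname{gap}(0)\le\Omega$. At termination $\mu\le\epsilon^2\Omega/(4n\nu)$, and the right side is at most $\epsilon\Omega$. $\Box$

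The cost is linear in each $\kappa_j$, and this is essential below. There $\kappa_j$ grows about as fast as $m_j$ shrinks, so a quadratic dependence would give a total of about $m^2$.

## 3. Algorithms for M Block Diagonally Dominant.

We now construct a splitting whose cost is almost linear when $d=m^{o(1)}$.

A *labelled graph* $G$ is a finite family of arcs $e=(u,v)$, each with a weight $w_e>0$ and an orthogonal $d\times d$ label $U_e$. Loops and parallel arcs are allowed. Define

$$\delta_ex=x_u-U_ex_v,\qquad y^TL(G)x=\sum_ew_e\,y_u^T\delta_ex,\qquad\mathcal E_G(x)=\sum_ew_e\|\delta_ex\|^2.$$

The *reverse* of $e$ is $(v,u)$ with weight $w_e$ and label $U_e^T$. Sums of graphs are unions, and scalars multiply the weights. Copies of one arc may be merged by adding their weights. Let $G^{\leftrightarrow}$ be $G$ together with its reverses. Then $L(G^{\leftrightarrow})$ is the symmetric matrix of the form $\mathcal E_G$.

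A graph is *balanced* if the incoming and outgoing weights agree at each vertex. In that case $x^TL(G)x=\frac12\mathcal E_G(x)$.

A *walk* may use arcs and their reverses. Its label is the product of the labels along it, and its *length at $x$* is the sum of $\|\delta_ex\|$ along it.

All our reductions use one construction. Let $J$ be a labelled graph, possibly with new vertices. To each end of each arc $e=(u,v)$ of $G$, assign a *leg*: a possibly empty walk in $J$ that starts at that end. Suppose the legs finish at $u'$ and $v'$. Replace $e$ by the leg from $u$, a new arc $e'=(u',v')$, and the reversed leg from $v$, all with weight $w_e$. Label $e'$ so that this walk from $u$ to $v$ has label $U_e$. Let $G'$ consist of the new arcs, let $J'$ consist of the leg arcs so used, and put

$$G^+=J'+G'+8(J+G')^{\leftrightarrow}.$$

If $G$ is balanced, so is $G^+$.

**LEMMA 3.1.** *Suppose that, for a symmetric $\Delta\succeq0$, a number $\theta\ge1$ and all $x$,*

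$$\sum_{\rm legs}w_e(\text{length at }x)^2\le\mathcal E_J(x),\qquad x^T\Delta x\le\mathcal E_J(x)\le\theta\big(\mathcal E_G(x)+x^T\Delta x\big). \tag{21}$$

*Put $N=8L((J+G')^{\leftrightarrow})$ and $K=L(J'+G')-L(G)-\Delta$. Then*

$$L(G)+\Delta=L(G^+)-(N+K),\qquad|y^TKx|\le\tfrac12\|y\|_N\|x\|_N,$$

$$2\|x\|_N^2\le\mathcal E_{G^+}(x)\le119\,\theta\big(\mathcal E_G(x)+x^T\Delta x\big). \tag{22}$$

*Proof.* The identity follows from the definitions.

Let $u_0,\dots,u_s$ be the walk replacing $e$. Let $\tilde x_i$ be $x_{u_i}$ multiplied by the label of the first $i$ arcs, and define $\tilde y_i$ likewise. Then $\delta_ex=\tilde x_0-\tilde x_s$, and $\|\tilde x_{i-1}-\tilde x_i\|$ is the length at $x$ of the $i$th arc. The contribution of $e$ to $y^T(K+\Delta)x$ is

$$w_e\sum_{i=1}^s(\tilde y_{i-1}-\tilde y_0)^T(\tilde x_{i-1}-\tilde x_i).$$

Its absolute value is at most $w_e$ times the product of the lengths of the walk at $x$ and at $y$.

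Write $\mathcal E'=\mathcal E_J+\mathcal E_{G'}$. Each walk has three parts, so the weighted sum of the squared lengths at $x$ is at most $3\mathcal E'(x)$. Also $x^T\Delta x\le\mathcal E'(x)$. The Cauchy–Schwarz inequality gives

$$|y^TKx|\le4\sqrt{\mathcal E'(x)\mathcal E'(y)}=\tfrac12\|x\|_N\|y\|_N.$$

By the triangle inequality, $\|\delta_{e'}x\|$ is at most $\|\delta_ex\|$ plus the lengths of the two legs. Thus $\mathcal E_{G'}\le3(\mathcal E_G+\mathcal E_J)$. The first part of (21) gives $\mathcal E_{J'}\le\mathcal E_J$. Hence

$$16\,\mathcal E'\le\mathcal E_{G^+}\le17\,\mathcal E'\le17(4\theta+3)\big(\mathcal E_G+x^T\Delta x\big),$$

which implies (22). $\Box$

We use two published algorithms for undirected graphs with $m'$ edges.

**(T)** Given positive weights, a spanning forest $T$ with $\sum_e\operatorname{str}(e)\le m'\log^{O(1)}m'$ can be found in $m'\log^{O(1)}m'$ operations [7]. Here $\operatorname{str}(e)=w_e\operatorname{res}(P_e)$, where $P_e$ is the path in $T$ between the ends of $e$ and $\operatorname{res}(P)=\sum_{f\in P}1/w_f$.

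**(X)** Given an unweighted graph and $\phi\in(0,1)$, a randomized algorithm uses $O(\phi^{-1}m'\log^4m')$ operations and, with high probability, partitions the vertices so that each part induces a graph of conductance at least $\phi$ and $O(\phi m'\log^3m')$ edges join different parts [20].

Both extend to parallel edges by subdividing every edge. In the next four lemmas, graphs are loopless and have $m'=O(m)$ arcs. A construction is called *fast* if it takes $m(d\log m)^{O(1)}$ operations. The failure probability of (X) can be made an inverse power of $m$ by running it on $\lceil m/m'\rceil$ disjoint copies and keeping the copy with fewest cut edges.

The first reduction removes most vertices.

**LEMMA 3.2.** *Let $G$ be balanced and $k\ge1$. There is a fast construction of a rooted forest $\Phi$ and legs in it that satisfy (21) with $J=3k\Phi$, $\Delta=0$ and $\theta=3k$. The nonloop arcs of $G'$ form a balanced graph on at most $(m'/k)\log^{O(1)}m$ roots of $\Phi$.*

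*Proof.* Take $T$ from (T) and fix a top vertex in each of its trees. The *load* of a vertex is the sum of $\operatorname{str}(e)$ over its incident arcs. Moving upward, mark a vertex and discard its remaining subtree whenever that subtree has load above $k$. At most $(2/k)\sum_e\operatorname{str}(e)$ vertices are marked.

The roots are the marked vertices, their lowest common ancestors, and the top vertices. A tree with $r\ge1$ marked vertices has at most $2r$ roots. After the roots are removed from $T$, each component $Q$ has load at most $k$ and is adjacent to one or two roots. Let $T_Q$ be the set of tree edges with an end in $Q$. These sets are disjoint.

If $Q$ is adjacent to two roots, let $\Pi_Q$ be the path between them. For $f\in\Pi_Q$, let $c_f$ be the total weight of the arcs $e$ that have an end in $Q$ and satisfy $f\in P_e$. Delete an edge $f_Q\in\Pi_Q$ that minimizes $c_f$. Then

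$$c_{f_Q}\operatorname{res}(\Pi_Q)\le\sum_{f\in\Pi_Q}c_f/w_f\le k. \tag{23}$$

Also delete all tree edges joining two roots. The remaining forest $\Phi$ has exactly one root in each tree.

If $P_e$ contains no root and no deleted edge, let one leg of $e$ be $P_e$ and the other be empty. Otherwise let each leg be the path in $\Phi$ to the root. A leg starting at a root is empty, and a leg starting in $Q$ lies in $T_Q$.

In the second case, follow $P_e$ from an end in $Q$. If it reaches a root before a deleted edge, the leg is contained in $P_e$. If not, then $f_Q\in P_e$ and the leg is contained in $P_e\cup\Pi_Q$. The load bound and (23) therefore give

$$\sum_{\text{legs starting in }Q}w_e\operatorname{res}(\text{leg})\le k+2c_{f_Q}\operatorname{res}(\Pi_Q)\le3k,$$

where the term with $f_Q$ is absent if $Q$ has one adjacent root. The squared length at $x$ of such a leg is at most $\operatorname{res}(\text{leg})\sum_{f\in T_Q\cap\Phi}w_f\|\delta_fx\|^2$. Summing over $Q$ proves (21).

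Apart from labels, the nonloop arcs of $G'$ arise from $G$ by contracting the trees of $\Phi$, so they form a balanced graph. Their ends lie in trees of $T$ that contain a marked vertex, which gives the count.

All the paths used are tree paths. Their labels, the numbers $c_f$ and the weights of $J'$ are obtained by lowest common ancestor queries, products of labels from the top vertex, and subtree sums. $\Box$

Say that an arc has *class* $i$ if $2^i\le w_e<2^{i+1}$. An *incidence* is a pair $(v,i)$ such that $v$ is an end of an arc of class $i$. The second reduction removes all dependence on the range of the weights.

**LEMMA 3.3.** *Let $G$ have $n'$ vertices. There is a fast construction of $J$ and legs satisfying (21) with $\Delta=0$ and $\theta=2$, such that the nonloop part of $G^+$ has $O(m')$ arcs and $O(n'\log m)$ incidences.*

*Proof.* Let $T$ be a spanning forest of maximum weight and put $J=2T$. For each class $i$, choose a representative in every component of the forest formed by the edges of $T$ with weight at least $m'^2\,2^{i+1}$. The legs of an arc of class $i$ are the tree paths from its ends to their representatives. Processing the classes in decreasing order with a union–find structure makes this fast.

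Each of the $2m'$ legs has $w_e\operatorname{res}(\text{leg})\le1/m'$, and (21) follows.

Suppose $e$ has class $i$ and $e'$ is not a loop. All edges of the tree path between the ends of $e$ have weight at least $w_e$. Thus each of the two components is incident to a tree edge with weight in $[2^i,m'^2\,2^{i+1})$. A tree edge has this property for only $O(\log m)$ values of $i$. The nonloop arcs of $G'$ therefore have $O(n'\log m)$ incidences.

In $G^+$ these arcs have weight $9w_e$ and their reverses have weight $8w_e$, which at most doubles the count. The arcs along $T$ add $O(n')$ incidences. $\Box$

The third reduction removes most arcs by replacing expanders with stars. Because the labels around a cycle need not multiply to the identity, it requires a common frame on each expander.

Let $S$ be a connected labelled graph with unit weights and degrees $D_u$. Put $\operatorname{vol}(S)=\sum_uD_u$ and $\|x\|_D^2=\sum_uD_u\|x_u\|^2$. A *frame* is a family $\Gamma=(\Gamma_u)$ of orthogonal matrices. Define

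$$\bar x=\frac1{\operatorname{vol}(S)}\sum_uD_u\Gamma_u^Tx_u,\qquad\Pi_\Gamma x=(\Gamma_u\bar x)_u,\qquad\mathcal V_\Gamma(x)=\|x-\Pi_\Gamma x\|_D^2.$$

The map $\Pi_\Gamma$ is the $D$-orthogonal projector onto $\{(\Gamma_us)_u:s\in\Re^d\}$.

**LEMMA 3.4.** *If $S$ has conductance at least $1/\log^{O(1)}m$, then in $\operatorname{vol}(S)(d\log m)^{O(1)}$ operations one can find, with probability at least $1-m^{-10}$, a frame with $\mathcal V_\Gamma\le\alpha\,\mathcal E_S$, where $\alpha=(d\log m)^{O(1)}$.*

*Proof.* Let $P$ be the lazy random walk on the underlying undirected graph, with stationary distribution $\pi_u=D_u/\operatorname{vol}(S)$. By Cheeger's inequality, there is a $t=\log^{O(1)}m$ such that $\pi_v/2\le P^t(u,v)\le2\pi_v$ for all $u,v$.

Let $\lambda_i\in[0,2]$ be the eigenvalues of $\mathcal E_S$ relative to $\|\cdot\|_D^2$. The $u$th diagonal block of $(I-\frac12D^{-1}L(S^{\leftrightarrow}))^t$ is a sum of orthogonal matrices with nonnegative coefficients totaling $P^t(u,u)$. Taking traces gives $\sum_i(1-\lambda_i/2)^t\le2d$. Hence at most $4d$ eigenvalues are at most $1/t$.

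Draw a vertex $o$ from $\pi$. For every $u$, draw a $t$-step walk from $o$ conditioned to end at $u$, and let $\Gamma_u$ be the label of its reverse. A pause has label $I$. The walks need not be independent. They can all be drawn by computing $P^s(o,\cdot)$ for $s\le t$ and choosing, for each pair $(u,s)$, one last step with its conditional probability.

The norm $\|x_u-\Gamma_ux_o\|$ is at most the length of the walk at $x$. Since $\pi_o\pi_u\le2\pi_oP^t(o,u)$, we may compare with a stationary walk, each step of which crosses a given edge with probability $1/\operatorname{vol}(S)$. For each fixed $x$,

$$\mathbb E\,\mathcal V_\Gamma(x)\le\mathbb E\sum_uD_u\|x_u-\Gamma_ux_o\|^2\le2t^2\mathcal E_S(x).$$

In particular $\mathcal V_\Gamma$ almost surely vanishes on the kernel of $\mathcal E_S$. Normalize the eigenvectors $x^i$ with $0<\lambda_i\le1/t$ by $\mathcal E_S(x^i)=1$. With probability at least $1/2$, we have $\sum_i\mathcal V_\Gamma(x^i)\le16dt^2$. On the span of the eigenvectors with $\lambda_i>1/t$, we always have $\mathcal V_\Gamma\le\|\cdot\|_D^2\le t\,\mathcal E_S$. By the Cauchy–Schwarz inequality, with probability at least $1/2$,

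$$\mathcal V_\Gamma\le\alpha_0\,\mathcal E_S,\qquad\alpha_0=17dt^2.$$

Call such a frame good.

Draw $\lceil10\log m\rceil$ independent frames, so that one is good with the required probability. To select among them, put $\mathcal A_\Gamma(x)=\mathcal V_\Gamma(x)+\mathcal E_S(\Pi_\Gamma x)$. Because $\mathcal E_S\le2\|\cdot\|_D^2$, every frame satisfies $\mathcal E_S\le4\mathcal A_\Gamma$, and a good frame satisfies $\mathcal A_\Gamma\le7\alpha_0\mathcal E_S$.

Select a $\Gamma$ with $\mathcal V_\Gamma\le4\alpha_0\mathcal A_{\Gamma'}$ for every drawn $\Gamma'$. A good frame passes this test. If one was drawn, any frame that passes satisfies $\mathcal V_\Gamma\le28\alpha_0^2\mathcal E_S$.

Finally, the test is cheap. Both forms split over the sum of the ranges of $\Pi_\Gamma$ and $\Pi_{\Gamma'}$ and its $D$-orthogonal complement, and both equal $\|\cdot\|_D^2$ on that complement. So it is a semidefiniteness test of order at most $2d$. $\Box$

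**LEMMA 3.5.** *Let $G$ have $\iota$ incidences. There is a fast randomized construction of $J$, $\Delta$ and legs that, with high probability, satisfy (21) with $\theta=2\alpha$, such that $G^+$ has $O(\iota\log m)$ nonloop arcs. For any values at the old vertices, the equation $\Delta x=0$ has exactly one solution at the new ones.*

*Proof.* Apply (X) to the disjoint union of the classes, with $\phi=1/\log^{O(1)}m$ small enough that at most half the arcs are cut. Repeat on the cut arcs. This partitions the arcs into graphs $S$ of conductance at least $\phi$, each with weights in an interval $[w_S,2w_S)$. Every incidence occurs in $O(\log m)$ of them.

For each $S$, obtain a frame from Lemma 3.4 and create a vertex $o_S$. Let $J$ contain the arcs $(u,o_S)$, for the vertices $u$ of $S$, with weight $2w_SD_u$ and label $\Gamma_u$. These arcs are the legs of the arcs of $S$, so the first part of (21) holds. Define

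$$x^T\Delta x=\sum_S2w_S\operatorname{vol}(S)\,\|x_{o_S}-\bar x_S\|^2.$$

By orthogonality,

$$\mathcal E_J(x)=\sum_S2w_S\mathcal V_{\Gamma}(x)+x^T\Delta x\le2\alpha\,\mathcal E_G(x)+x^T\Delta x.$$

This proves the rest of (21). All arcs of $G'$ are loops, so the nonloop arcs of $G^+$ are those of $J$ and their reverses. $\Box$

The three reductions are applied in turn.

**ALGORITHM 3.1.** *Given a loopless balanced graph $G$ and a number $k\ge1$, set $B=0$. Until $G$ has no arcs, perform a round consisting of three applications of Lemma 3.1, with the legs of Lemmas 3.2, 3.3 and 3.5 in that order. After each application:*

*1. Record $N$, $K$ and $\Delta$ as a new level.*

*2. Remove the loops from $G^+$. In the case of Lemma 3.2, also remove the arcs along $\Phi$.*

*3. Add the matrix $L(\cdot)$ of the removed arcs to $B$, and let $G$ be the remaining graph.*

The remaining graph is always balanced, by Lemma 3.2 and because loops do not affect balance. We can now prove the main result.

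**THEOREM 3.6.** *Assume that $X$ is as in §1, and that a dominant matrix $A$ and a number $\beta\ge1$ satisfying (4) are given. For dominant $M$, take $A=M$ and $\beta=1$. Let $m$ be $n$ plus the number of pairs $u\ne v$ with $M_{uv}\ne0$ or $w_{uv}\ne0$. For any $\epsilon\in(0,1/2]$ and any integer $1\le p\le\log m$, a randomized algorithm finds, with probability at least $1-1/m$, an $x\in X$ with $\operatorname{gap}(x)\le\epsilon\Omega$ in*

$$\beta\,m^{1+1/p}\,(d\log(\beta m))^{O(p)}\sqrt\nu\,\log(\nu/\epsilon)$$

*operations. If $d,\nu,\beta=m^{o(1)}$, a suitable $p$ makes this $m^{1+o(1)}\log(1/\epsilon)$.*

*Proof.* By Theorem 2.5, it suffices to construct a splitting of $M$ with cost $\beta m^{1+1/p}(d\log m)^{O(p)}$ and blocks of size at most $2d$.

*Balanced graphs.* Let $G_1$ be loopless and balanced with $m_0=O(m)$ arcs. By Lemmas 3.2, 3.3 and 3.5, a round of Algorithm 3.1 that starts with $m'$ arcs ends with at most $\chi m'/k$ arcs, where $\chi=\log^{O(1)}m$. Take $k=\chi(2m_0)^{1/p}$. After $s$ rounds, at most $m_0(2m_0)^{-s/p}$ arcs remain. The algorithm thus stops within $p$ rounds, having made $l\le3p$ levels and $O(pm)$ new vertices. All constructions are fast, and a union bound gives the stated probability.

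Let $G_j$, $\theta_j$ and $\Delta_j$ belong to the $j$th application of Lemma 3.1. Its identities telescope to

$$L(G_1)+\Delta=B-\sum_j(N_j+K_j),\qquad\Delta=\sum_j\Delta_j.$$

Condition (a) of Definition 2.1 holds because $\Delta x=0$ determines each new vertex from earlier ones.

For (b), direct the edges of each forest $\Phi$ toward its roots. A vertex that is not a root never appears in a later round. Hence every vertex has at most one outgoing edge and there is no directed cycle, so the union is a forest.

For (c), put $\kappa_j=\prod_{i\le j}(119\,\theta_i)$. Induction on (22) gives

$$2\|x\|_{N_j}^2\le\mathcal E_{G_j^+}(x)\le\kappa_j\big(\mathcal E_{G_1}(x)+x^T\Delta x\big)\le2\kappa_j\|x\|_H^2.$$

The bound on $K_j$ is part of Lemma 3.1.

For a level created in round $s+1$, condition (d) holds with

$$m_j=O\big(m_0(2m_0)^{-s/p}\big),\qquad\text{while}\qquad\kappa_j\le\big((2m_0)^{1/p}(d\log m)^{O(1)}\big)^{s+1}.$$

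The splitting of $L(G_1)$ therefore has cost $m^{1+1/p}(d\log m)^{O(p)}$.

*Dominant matrices.* Let $A$ satisfy (2). When $w_{uv}>0$, the matrix $Z=-A_{uv}/w_{uv}$ has norm at most 1. It is therefore the upper left block of an orthogonal matrix $U_{uv}$ of order $2d$. To compute one, stack $Z$ above a matrix $Z'$ with $Z'^TZ'=I-Z^TZ$ and complete the columns to an orthonormal basis.

Form the graph with arcs $(u,v)$, weights $w_{uv}$ and labels $U_{uv}$. Let $s_u$ be the maximum in (2). Add a vertex $0$, with arcs to or from it labelled $I$, so that the incoming and outgoing weights at each $u$ both equal $s_u$. The resulting graph $G_1$ is balanced. Let $Y$ pad each block with $d$ zeros and set the block at vertex $0$ to zero. Then

$$A=Y^TL(G_1)Y+\operatorname{diag}(A_{uu}-s_uI).$$

The last term is positive semidefinite by (2). Property (6) now gives a splitting of $A$ with the same cost bound.

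*Comparable matrices.* Finally, let $M$ satisfy (4). The matrix $A'=3A+2A^T$ is dominant, with weights $3w_{uv}+2w_{vu}$. Its symmetric part is $5H_A$, which is at most $5\beta$ times the symmetric part of $M$. We have

$$M=A'-(N_0+K_0),\qquad N_0=4H_A,\qquad K_0=A-M.$$

Take a splitting of $A'$ and multiply each $\kappa_j$ by $5\beta$. Add the level $(N_0,K_0)$, which has size $O(m)$ and, by (4), satisfies (c) with constant $4\beta$. This is the required splitting of $M$.

For the last assertion, take $p=\big\lceil(\log m/\log(d\log(\beta m)))^{1/2}\big\rceil$. $\Box$

## 4. Concluding Remarks.

For dominant $M$ and factors of dimension $m^{o(1)}$, the problem over simplices and ellipsoids raised in [21] can be solved to high accuracy in almost-linear time. The proof uses no ordering of the variables and no polyhedrality.

Convex terms $\varphi_v(x_v)$ can be added whenever their truncated epigraphs over $X_v$ have known barriers and centers. The epigraph variables add zero rows and columns to $M$, and (6) covers this change.

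Dominance must refer to the same blocks as the constraints. Entrywise dominance with factors in $\Re^3$ already contains bounded linear feasibility. Write each constraint with at most three variables, give it private copies of them, and let $M$ be the Laplacian that penalizes disagreement among copies. The system is feasible exactly when $x^TMx=0$ at the solutions of (1) with $q=0$.

Our bounds count exact operations. We have not analyzed rounding errors or tested the method numerically, and its constants are large. It remains open whether the factor $m^{o(1)}$ can be made polynomial in $d$ and $\log m$, and whether general nonlinear monotone maps can be allowed within the blocks.
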